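# RATE OF CONVERGENCE AND PARALLEL SPEED-UP OF NON-STATIONARY MULTISPLITTING RELAXATION WITH SCALAR WEIGHTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Non-stationary multisplitting methods with scalar weights, whose local steps are point relaxations with parameters in $[0,2]$, are studied for hermitian positive definite matrices with unit diagonal. Every such matrix $A$ of order $n$ has a schedule, depending on $A$ but not on the right-hand side, that halves the energy norm of the error with $O(n\sqrt{\operatorname{tr}A^{-1}})$ successive relaxations. Over the matrices with $A\ge I/\mu$ and $n\ge2$, the optimal worst-case expected number of relaxations of the most used unknown has exact order $\min\{\mu,\sqrt{n\mu}\}$. If any number of processors halve the error in the time of $q$ SOR sweeps, then one processor does so in expectation with $O(q\log(qn))$ sweeps and no averaging. For a fixed ordering and its reverse, two processors attain this logarithmic speed-up. The lower bounds on the rate and the upper bound on the speed-up extend to asynchronous iterations.

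## 1. INTRODUCTION

We consider a linear system

$$(1.1)\qquad Ax=b,$$

where $A\in\mathbb C^{n\times n}$, $n\ge 2$, is hermitian positive definite. The methods below are invariant under diagonal scaling, so we assume throughout that $A$ has unit diagonal. Its eigenvalues are $\lambda_1\le\dots\le\lambda_n$. To *relax* the unknown $i$ with parameter $\omega$ is to make the replacement

$$(1.2)\qquad x_i\leftarrow x_i+\omega\,(b-Ax)_i,\qquad 0\le\omega\le2 .$$

An *SOR sweep* relaxes every unknown once, in some order, with a common parameter.

In the multisplitting method of O'Leary and White [11], several processors improve the same iterate and their results are averaged. In its non-stationary form [4], [10], each processor takes its own number of local steps. With scalar weights and the local steps (1.2), the method is as follows.

**Algorithm 1.** (NON-STATIONARY MULTISPLITTING RELAXATION). Given $x^{(0)}$.

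> For $l=0,1,2,\dots$
>
> &emsp;In processor $j$, $j=1$ to $r$
>
> &emsp;&emsp;obtain $x^{(l,j)}$ from $x^{(l)}$ by a list of $q(l,j)\ge0$ relaxations
>
> &emsp;$x^{(l+1)}=\sum_{j}\alpha_j^{(l)}x^{(l,j)}$, where $\alpha_j^{(l)}\ge0$ and $\sum_j\alpha^{(l)}_j=1$.

Castel, Migallón and Penadés [5] proved that non-stationary multisplittings with scalar weights converge when the splittings are P-regular, as SOR sweeps with $0<\omega<2$ are. They also treated bounded asynchronous delays. Their estimate is the contraction factor of the worst splitting. It leaves open how fast such a method can be, and how much of its speed comes from having more than one processor.

Young [20] showed that, for consistently ordered matrices, over-relaxation lowers the number of sweeps from order $\lambda_1^{-1}$ to order $\lambda_1^{-1/2}$. Related results exist for Stieltjes matrices [18] and for elliptic discretizations [1], [7]. For arbitrary $A$, the bounds known to us require at least the order of $n/\lambda_1$ relaxations, whether the ordering is cyclic [12], shuffled [13] or random [9], [17]. The closest works are those of Steinerberger [16] and Shao [15], who average the iterates obtained with $\omega=2$ in the equivalent Kaczmarz setting. Steinerberger obtained the order $n/\lambda_1$ for a random ordering and asked whether a clever, cheaply computed ordering does better. Shao analyzed the cyclic ordering. He obtained a square-root gain for certain random matrices, but none in his general bound.

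In Section 3 we prove a bound for every $A$. Put

$$(1.3)\qquad \Phi(A)=\min_{0\le p\le n}\Big\{\Big(\sum_{j\le p}\lambda_j^{-1}\Big)^{1/2}+\lambda_{p+1}^{-1}\Big\},\qquad \lambda_{n+1}^{-1}:=0,$$

so that $\Phi(A)\le\min\{\lambda_1^{-1},\sqrt{\operatorname{tr}A^{-1}}\}$. Then Algorithm 1 can halve the error with $30\,n\,\Phi(A)$ successive relaxations (Theorem 3.2). Thus Young's order is available, whatever the sparsity pattern, as soon as $\operatorname{tr}A^{-1}=O(\lambda_1^{-1})$. We also determine, up to absolute constants, how often a single unknown must be relaxed in the worst case (Theorem 3.4).

In Section 4 we show that the speed-up over one processor is at most logarithmic, for any number of processors (Theorem 4.2). Hence plain relaxation, without averaging, achieves the bound above up to logarithms. The logarithmic speed-up does occur for SOR sweeps in a fixed ordering and its reverse (Theorem 4.4). Section 5 treats asynchronous iterations, and Section 2 fixes the notation.

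The schedules of Section 3 are generated from a factor of $A^{-1}$, and their relaxations are not grouped into sweeps. They show what relaxation and averaging can achieve. They are not offered as practical competitors to methods with momentum, such as [8], which lie outside the class studied here.

## 2. NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $h_N=1+\frac12+\dots+\frac1N$. Let $A=B^HB$, and let $u_1,\dots,u_n$ be the columns of $B$, which are unit vectors. Unless another factor is specified, $B=A^{1/2}$. We represent the error of $x$ by $y=B(x-A^{-1}b)$, so that $\|y\|$ is its energy norm. Relaxation (1.2) becomes

$$y\leftarrow(I-\omega P_i)y,\qquad P_i=u_iu_i^H .$$

This map has norm at most one. For $\omega=2$ it is the reflection $R_i=I-2P_i$.

A *chain* is a finite list of relaxations, identified with the product of their matrices. A *scheme* is a finite convex combination of chains,

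$$(2.1)\qquad M=\sum_c p_cT_c,\qquad p_c\ge0,\quad\sum_cp_c=1 .$$

The error matrix of a finite run of Algorithm 1 is a scheme: a chain is obtained by choosing one processor at each outer step. The *length* of a scheme is the largest number of relaxations in one of its chains. For Algorithm 1 this is the parallel time $\sum_l\max_jq(l,j)$. We denote by $V_i$ the largest number of relaxations of the unknown $i$ in one chain. If every chain consists of at most $q$ sweeps, then $V_i\le q$ for all $i$.

Schemes may be random. A scheme *halves the error* if $\mathbb E\|My\|\le\frac12\|y\|$ for every error $y$. For a deterministic scheme this means $\|M\|\le\frac12$.

We use two known facts. The first is Gordon's bound; see [19, Theorem 7.3.1].

**Lemma 2.1.** *A real $n\times n$ matrix $X$ with independent standard normal entries satisfies $\mathbb E\|X\|\le2\sqrt n$.*

The second is the energy identity for SOR; see, e.g., [13].

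**Lemma 2.2.** *Let $A=I+L+L^H$ with $L$ strictly lower triangular. The forward SOR sweep is $T_\omega=I-\omega B(I+\omega L)^{-1}B$, and*

$$\|y\|^2-\|T_\omega y\|^2=\omega(2-\omega)\,\|(I+\omega L)^{-1}By\|^2 .$$

*The backward sweep is $T_\omega^H$, and it satisfies the same identity with $L^H$ in place of $L$.*

## 3. RATE OF CONVERGENCE OF NON-STATIONARY METHODS

We choose the order of the relaxations by following an auxiliary random matrix, which drifts at constant velocity and is reflected from time to time. The form of the reflection rates is borrowed from non-reversible Monte Carlo sampling [14], [3], [2]. The rates keep the auxiliary matrix of bounded size despite the drift, and this forces cancellation among the products of the reflections.

**Lemma 3.1.** *Let $\Pi$ be an orthogonal projector, let $\sigma_i=\|e_i^TB^{-1}\Pi\|$, and let $\theta>0$. There are a random finite sequence $i_1,\dots,i_N$ and random weights $\alpha_0,\dots,\alpha_N\ge0$ with sum one such that*

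$$(3.1)\qquad M=\sum_{j=0}^N\alpha_jR_{i_j}\cdots R_{i_1}\quad\text{satisfies}\quad\mathbb E\|\Pi M\|\le\frac{8\sqrt n}{\theta},$$

*and the expected number of occurrences of $i$ in the sequence is $\theta\sigma_i/\sqrt{2\pi}$.*

*Proof.* Regard $\mathbb C^{n\times n}$ as a real Euclidean space with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^HY$. Let $\gamma$ be its standard normal density, which is proportional to $\exp(-\|G\|_F^2/2)$. The matrices $Z_i=u_ie_i^TB^{-1}\Pi$ satisfy

$$(3.2)\qquad\sum_iZ_i=\Pi,\qquad R_iZ_i=-Z_i,\qquad\|Z_i\|_F=\sigma_i .$$

Put $\rho_i^\pm(G)=\max\{\pm\langle Z_i,G\rangle,0\}$ and $\rho^\pm=\sum_i\rho_i^\pm$. By (3.2),

$$(3.3)\qquad\rho_i^+(G)=\rho_i^-(R_iG),\qquad\rho^+(G)-\rho^-(G)=\langle\Pi,G\rangle .$$

Let $G_0$ have density $\gamma$. Let $G_t$ move with velocity $\Pi$, and jump from $G$ to $R_iG$ at rate $\rho_i^+(G)$. This is a piecewise deterministic Markov process [6]. Since $\|G_t\|_F\le\|G_0\|_F+t\|\Pi\|_F$, the rates are bounded on bounded time intervals once $G_0$ is given. Such intervals therefore contain finitely many jumps almost surely. The same holds for the *reverse process*, which has velocity $-\Pi$ and rates $\rho_i^-$.

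We claim that $G_t$ has density $\gamma$ for every $t$. A *record* $\pi$ consists of a number $k\ge0$, jump times $0<t_1<\dots<t_k<t$, and indices $i_1,\dots,i_k$. Together with $G_0$ it determines the path. Given $G_0$, its density with respect to counting measure on the indices and Lebesgue measure on the times is

$$p^+(\pi\mid G_0)=\prod_{\nu=1}^k\rho^+_{i_\nu}(G_{t_\nu-})\,\exp\Big(-\int_0^t\rho^+(G_s)\,ds\Big).$$

The path $s\mapsto G_{t-s}$ is a path of the reverse process. Denote its record by $\pi^*$, and the corresponding density by $p^-(\pi^*\mid G_t)$. By the first identity in (3.3), the products of jump rates in $p^+$ and $p^-$ coincide. Jumps preserve the Frobenius norm, so the second identity gives

$$\int_0^t(\rho^+-\rho^-)(G_s)\,ds=\tfrac12\|G_t\|_F^2-\tfrac12\|G_0\|_F^2 .$$

Therefore

$$\gamma(G_0)\,p^+(\pi\mid G_0)=\gamma(G_t)\,p^-(\pi^*\mid G_t).$$

For fixed $\pi$, the map $G_0\mapsto G_t$ is an affine isometry and preserves Lebesgue measure. The map $\pi\mapsto\pi^*$ preserves the measure on records. Hence, for measurable $f\ge0$,

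$$\mathbb Ef(G_t)=\int f(G)\gamma(G)\Big(\int p^-(\pi^*\mid G)\,d\pi^*\Big)dG=\int f(G)\gamma(G)\,dG,$$

which proves the claim.

Let $i_1,\dots,i_N$ be the indices of the jumps in $[0,\theta]$. By the claim, $\langle Z_i,G_t\rangle$ is normal with mean zero and variance $\sigma_i^2$. The expected number of jumps with index $i$ is thus

$$\int_0^\theta\mathbb E\rho_i^+(G_t)\,dt=\theta\sigma_i/\sqrt{2\pi}.$$

Let $W_t$ be the product of the reflections applied up to time $t$, with the latest on the left. Then $M=\theta^{-1}\int_0^\theta W_t\,dt$ has the form (3.1). The matrix $W_t^HG_t$ does not change at a jump, and between jumps its derivative is $W_t^H\Pi$. Integration gives

$$\theta M^H\Pi=W_\theta^HG_\theta-G_0 .$$

Since $W_\theta$ is unitary, $\|\Pi M\|\le(\|G_\theta\|+\|G_0\|)/\theta$. Lemma 2.1, applied to the real and imaginary parts, gives $\mathbb E\|G_t\|\le4\sqrt n$, and (3.1) follows. $\square$

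The matrix (3.1) is one outer step of Algorithm 1. All processors follow the same list of relaxations, and they differ only in their number of local steps.

**Theorem 3.2.** *Let $A$ be hermitian positive definite with unit diagonal. For a suitable number of processors there is a deterministic run of Algorithm 1, depending only on $A$ and with all parameters in $(0,2)$, that halves the error and has length at most*

$$30\,n\,\Phi(A)\le30\,n\sqrt{\operatorname{tr}A^{-1}} .$$

*Proof.* Let $p$ attain the minimum in (1.3), and let $\Pi$ project onto the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_p$. By the Cauchy–Schwarz inequality,

$$\sum_i\sigma_i\le\sqrt n\,\|B^{-1}\Pi\|_F=\sqrt n\Big(\sum_{j\le p}\lambda_j^{-1}\Big)^{1/2}.$$

Apply Lemma 3.1 with $\theta=36\sqrt n$. A nonnegative random variable exceeds twice its mean with probability less than $\frac12$. Hence some realization satisfies both

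$$\|\Pi M\|\le\frac49\qquad\text{and}\qquad N\le\frac{72\sqrt n}{\sqrt{2\pi}}\sum_i\sigma_i\le30\,n\Big(\sum_{j\le p}\lambda_j^{-1}\Big)^{1/2}.$$

Follow this outer step by $k=\lceil2n\lambda_{p+1}^{-1}\rceil$ outer steps with matrix

$$J=\frac1n\sum_i(I-P_i)=I-\frac An .$$

Each has length one, and $k\le3n\lambda_{p+1}^{-1}$ because $\lambda_n\le n$. The matrix $J$ commutes with $\Pi$, has norm at most one, and satisfies $\|J^k(I-\Pi)\|\le e^{-2}$. Thus

$$\|J^kM\|^2\le(4/9)^2+e^{-4}<1/4 .$$

The inequality is strict, so it persists when the parameter $2$ in $M$ is lowered slightly. The length is $N+k\le30\,n\,\Phi(A)$. $\square$

For instance, suppose that $\lambda_j\ge c(j/n)^\beta$ for all $j$, with $c$ and $\beta$ fixed. Then $\Phi(A)=O(n^{\beta/2})$ if $\beta>1$, and $\Phi(A)=O(\sqrt{n\log n})$ if $\beta=1$. This eigenvalue bound is the usual one for an elliptic system of order $2s$ on a quasi-uniform mesh in dimension $d$, with $\beta=2s/d$. In that setting $n^{\beta/2}$ is the order of the square root of the condition number. Likewise, $\Phi(A)=O(\lambda_1^{-1/2})$ whenever only a bounded number of eigenvalues lie below $\sqrt{\lambda_1}$.

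The order $n\sqrt{\operatorname{tr}A^{-1}}$ is attained.

**Example 3.3.** Let $m=n+1$ be even, and let $u_i=(e_i-e_{i+1})/\sqrt2\in\mathbb C^m$. Then $A=\frac12\operatorname{tridiag}(-1,2,-1)$ and $\operatorname{tr}A^{-1}=n(n+2)/3$. The errors are the vectors with zero sum. Take $y=(-1,\dots,-1,1,\dots,1)^T$ and $f_j=j-(m+1)/2$, so that $f^Ty=m^2/4$ and $\|f\|^2\le m^3/12$.

A relaxation replaces two neighboring entries by convex combinations of them. It therefore preserves the bound $\|y\|_\infty\le1$ and changes $f^Ty$ by at most $2$. If a scheme of length at most $N$ halves the error, then $m^2/4-2N\le m^2/\sqrt{48}$. Hence $N\ge m^2/20$.

We now count the relaxations of each unknown separately. Let $V(A)$ be the infimum of $\max_i\mathbb EV_i$ over all random schemes that halve the error. In particular, $V(A)$ bounds from below the number of sweeps of any such scheme made of sweeps.

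**Theorem 3.4.** *Let $n\ge2$ and $\mu\ge1$. As $A$ ranges over the hermitian matrices of order $n$ with unit diagonal and $\lambda_1\ge1/\mu$,*

$$\frac1{136}\min\{\mu,\sqrt{n\mu}\}\le\sup_AV(A)\le7\min\{\mu,\sqrt{n\mu}\}.$$

*The lower bound holds for a matrix with at most six nonzero entries in each row, even if the scheme may depend on the initial error.*

*Proof.* Lemma 3.1 with $\Pi=I$ and $\theta=16\sqrt n$ gives a scheme that halves the error. Here $\sigma_i^2=(A^{-1})_{ii}\le\mu$, so $\mathbb EV_i\le7\sqrt{n\mu}$.

Alternatively, relax a uniformly random unknown with $\omega=1$, as in [9]. The expected squared error becomes

$$\|y\|^2-y^HAy/n\le\big(1-1/(n\mu)\big)\|y\|^2 .$$

So $\lceil2n\mu\rceil$ independent steps halve the error, with $\mathbb EV_i\le3\mu$. This proves the upper bound.

For $A=I$, a given unknown must be relaxed with probability at least $\frac12$, so $V(I)\ge\frac12$. This gives the lower bound when $\mu<48$.

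Suppose that $\mu\ge48$. Let $m\ge2$ be the largest power of two not exceeding $\min\{n,\mu/24\}$. Put $\delta=\sqrt{24m/\mu}\le1$, and choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $|1-\zeta|=\delta$. It suffices to construct a matrix of order $m$, since an identity block can be appended.

Take a complete binary tree with $m-1$ vertices and root $v$, and join $v$ to a new vertex $o$. Let $B$ have a column $(e_a-e_{a'})/\sqrt2$ for each of the $m-1$ edges $aa'$, and let its last column be $(e_o-\zeta e_v)/\sqrt2$. Then $A=B^HB$ has unit diagonal and at most six nonzero entries in each row. For $y\in\mathbb C^m$ put

$$\mathcal E=2\|B^Hy\|^2=\sum_{aa'}|y_a-y_{a'}|^2+|y_o-\bar\zeta y_v|^2 .$$

Give the edge $ov$ level $0$, the edges just below it level $1$, and so on. An edge of level $k$ has at most $m2^{-k}$ vertices below it. Since $\sum_{k\ge0}2^{-k/2}<4$, the Cauchy–Schwarz inequality along the path from $o$ to a vertex $w$ gives

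$$|y_w-y_o|^2\le4\sum_{aa'\text{ on the path}}2^{\operatorname{level}(aa')/2}\,|y_a-y_{a'}|^2 .$$

Summing over $w$, we get $\sum_w|y_w-y_o|^2\le4m\mathcal E$. Moreover, the identity

$$(1-\bar\zeta)y_o=(y_o-\bar\zeta y_v)-\bar\zeta(y_o-y_v)$$

gives $\delta^2|y_o|^2\le2\mathcal E$. Therefore

$$\|y\|^2\le8m\mathcal E+4m\mathcal E/\delta^2\le24m\,\delta^{-2}\|B^Hy\|^2=\mu\|B^Hy\|^2 .$$

As $B$ is square, $\lambda_1\ge1/\mu$.

Start from the error $y=\mathbf 1$, the vector of ones. With $t=\omega/2\in[0,1]$, a relaxation of the last unknown maps $(y_o,y_v)$ to

$$\big((1-t)y_o+t\bar\zeta y_v,\ (1-t)y_v+t\zeta y_o\big).$$

The other relaxations have the same form, with $1$ in place of $\zeta$. Hence $\|y\|_\infty\le1$ along every chain. Only relaxations of the last unknown change the sum of the entries, each by at most $2\delta$. Consequently

$$\sqrt m\,\|M\mathbf 1\|\ge\operatorname{Re}\mathbf 1^TM\mathbf 1\ge m-2\delta V_m .$$

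If $\mathbb E\|M\mathbf 1\|\le\sqrt m/2$, then $\mathbb EV_m\ge m/(4\delta)=\frac14\sqrt{m\mu/24}$. The lower bound follows from $m>\frac12\min\{n,\mu/24\}$. $\square$

## 4. SPEED-UP OVER ONE PROCESSOR

We compare Algorithm 1 with a single processor that only relaxes, and so never forms an average of iterates. The next lemma shows that whatever a chain contributes to an average can be turned into an actual decrease of the energy. It suffices to multiply all the parameters of the chain by one random factor. The derivative estimate in the proof is of Schwarz–Pick type.

**Lemma 4.1.** *For each $N\ge1$ there is a probability distribution on $(0,1)$ with the following property. Let $C_1,\dots,C_N$ be hermitian with $0\le C_t\le2I$, and put*

$$T(s)=(I-sC_N)\cdots(I-sC_1).$$

*Draw $s$ from the distribution, and let $S$ be $T(s)$ or $T(s)^H$ with equal probabilities. Then, for every $y$,*

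$$\|y\|^2-\mathbb E\|Sy\|^2\ge\frac{\operatorname{Re}\,y^H(I-T(1))y}{2h_N}.$$

*Proof.* Define

$$y_t=(I-sC_{t-1})\cdots(I-sC_1)y,\qquad y_t'=(I-sC_{t+1})\cdots(I-sC_N)y .$$

Since $C_t\ge0$,

$$(4.1)\qquad-\frac d{ds}\operatorname{Re}y^HT(s)y=\operatorname{Re}\sum_t(y_t')^HC_ty_t\le\frac12\sum_t\big(y_t^HC_ty_t+(y_t')^HC_ty_t'\big)=:g(s).$$

The function $g$ is a polynomial of degree at most $2N-2$. From $C_t^2\le2C_t$ we obtain, for every $z$,

$$\|z\|^2-\|(I-sC_t)z\|^2\ge2s(1-s)\,z^HC_tz .$$

Adding these inequalities along both products gives

$$(4.2)\qquad\ell(s):=\|y\|^2-\tfrac12\|T(s)y\|^2-\tfrac12\|T(s)^Hy\|^2\ge2s(1-s)g(s).$$

Let $s_k$ and $w_k>0$ be the nodes and weights of the $N$-point Gauss–Legendre rule on $[0,1]$. This rule integrates $g$ exactly. By (4.1) and (4.2),

$$\operatorname{Re}y^H(I-T(1))y\le\sum_kw_kg(s_k)\le\sum_k\frac{w_k}{2s_k(1-s_k)}\,\ell(s_k).$$

It remains to show that the coefficients on the right add up to $2h_N$, since after normalization they define the distribution.

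By the symmetry of the rule, their sum is $\sum_kw_k/s_k$. Let $Q_j$ be the Legendre polynomials on $[0,1]$, normalized by $Q_j(0)=1$. The polynomial $(1-Q_N(s))/s$ has degree $N-1$ and equals $1/s_k$ at $s_k$, so the sum equals its integral. The Christoffel–Darboux formula reads

$$\frac{Q_{j-1}(s)-Q_j(s)}s=\frac2j\sum_{\nu<j}(2\nu+1)Q_\nu(s),$$

and the integral of the right side is $2/j$. Summation over $j=1,\dots,N$ completes the proof. $\square$

Given a scheme (2.1) of length at most $N$, a *round* consists of the following steps.

1. Draw one chain with the probabilities $p_c$, after drawing the scheme itself if it is random.
2. Multiply all its parameters by the factor $s$ of Lemma 4.1.
3. Execute it forward or backward, with equal probabilities.

**Theorem 4.2.** *Suppose that a scheme of length at most $N$ halves the error. Then the matrix $S$ of one round satisfies*

$$(4.3)\qquad\mathbb E\|Sy\|^2\le\Big(1-\frac1{4h_N}\Big)\|y\|^2\quad\text{for all }y,$$

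*and $\lceil6h_N\rceil$ independent rounds halve the error.*

*In particular, suppose that Algorithm 1, on any number of processors, halves the error with chains made of at most $q$ SOR sweeps. Then one processor does so with at most $q\lceil6h_{qn}\rceil$ random SOR sweeps, in the same orderings or their reverses.*

*Proof.* Apply Lemma 4.1 to each chain, with $C_t=\omega_tP_{i_t}$. If the chain is shorter than $N$, append zero matrices $C_t$. Averaging over the chains gives

$$\|y\|^2-\mathbb E\|Sy\|^2\ge\frac{\mathbb E\operatorname{Re}y^H(I-M)y}{2h_N}\ge\frac{\|y\|^2}{4h_N}.$$

After $\lceil6h_N\rceil$ rounds, the expected squared error is at most $e^{-3/2}\|y\|^2<\frac14\|y\|^2$. Finally, scaling the parameters or reversing the chain maps SOR sweeps to SOR sweeps. $\square$

Lemma 4.1 does not require $C_t$ to have rank one. Hence Theorem 4.2 also holds when the local steps are block relaxations, or come from P-regular splittings $A=F-G$ with hermitian $F$. In the latter case $C_t=BF^{-1}B$, and $N$ counts local steps.

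We can now remove the averaging from Theorem 3.2.

**Corollary 4.3.** *Let $A$ be hermitian positive definite with unit diagonal, and let $0<\varepsilon<1$. There is a single list of*

$$O\big(n\,\Phi(A)\,\log(n/\lambda_1)\,\log(n/\varepsilon)\big)$$

*relaxations, with parameters in $(0,2)$, that multiplies the energy norm of the error by at most $\varepsilon$ for every $b$ and every $x^{(0)}$.*

*Proof.* Apply Theorem 4.2 to the run of Theorem 3.2. Its length satisfies $N\le30\,n\,\Phi(A)\le30\,n/\lambda_1$. Let $k=\lceil4h_N\log(n/\varepsilon^2)\rceil$. Applying (4.3) to the vectors of an orthonormal basis, we find that $k$ independent rounds satisfy $\mathbb E\|S_k\cdots S_1\|_F^2\le\varepsilon^2$. Some realization therefore has norm at most $\varepsilon$, and it contains at most $kN$ relaxations. $\square$

The logarithm in Theorem 4.2 cannot be removed. The parallel method in the next theorem is an instance of [5, Algorithm 2], with one P-regular splitting shared by two processors.

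**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large integer $K$, there are a hermitian positive definite matrix of order $n=3K$ with unit diagonal and an integer $q\ge4^K$ such that:*

*(a) Two processors with weights $\frac12$, using forward SOR sweeps with one fixed $\omega\in(0,2)$, halve the error with at most $q$ sweeps in each chain.*

*(b) One processor using forward and backward SOR sweeps in the natural ordering needs at least $c\,q\log(qn)$ sweeps in expectation to halve the error. The direction and the parameter $\omega\in[0,2]$ of each sweep may be chosen freely, even randomly or adaptively.*

*Proof.* Below, $c$ and $C$ denote positive absolute constants, whose values may change. Put $Q=4^K$. For $\varphi=2^{-1},\dots,2^{-K}$, let $\epsilon=\varphi/Q$ and

$$A_\varphi=\begin{bmatrix}1&\bar a&a\\ a&1&\bar a\\ \bar a&a&1\end{bmatrix},\qquad a=-\frac{(1-\epsilon)e^{\mathrm i\varphi}}{2\cos\varphi}.$$

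The matrix $A$ is the direct sum of these $K$ blocks. We first work in one block, with $B=A_\varphi^{1/2}$ and the notation of Lemma 2.2.

*The spectra.* The eigenvalues of $A_\varphi$ are

$$1-(1-\epsilon)\frac{\cos(\varphi+2\pi j/3)}{\cos\varphi},\qquad j=0,\pm1 .$$

The first is $\epsilon$, with eigenvector $z=\mathbf 1/\sqrt3$. The other two exceed $1$ because $\varphi<\pi/6$, and they are below $2$ because the trace is $3$.

The sweep $U=T_2$ is unitary. Since $I+2L=A_\varphi+L-L^H$,

$$(I-U)^{-1}=\tfrac12(I+\Sigma),\qquad\Sigma=B^{-1}(L-L^H)B^{-1}.$$

A direct calculation gives $|z^H\Sigma z|=(1-\epsilon)\tan\varphi/(3\epsilon)$, which lies between $Q/4$ and $Q/2$. In an orthonormal eigenbasis of $A_\varphi$, the other entries of $\Sigma$ have modulus at most $C\epsilon^{-1/2}\le CQ$. Thus

$$(4.4)\qquad Q/4\le\|\Sigma\|\le CQ,\qquad\|(I-U)^{-1}\|\le CQ .$$

*Proof of (a).* At the outer steps $l=0,\dots,d-1$, let the first processor perform one sweep with $\omega=2$, and let the second perform $1+2^l$ such sweeps. In each block the error matrix is

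$$U^d\prod_{l<d}\tfrac12\big(I+U^{2^l}\big)=2^{-d}\,U^d\big(I-U^{2^d}\big)(I-U)^{-1}.$$

By (4.4), its norm is at most $\frac14$ for $d=2K+d_0$, where $d_0\ge0$ is an absolute constant. By continuity, the norm is at most $\frac12$ in all blocks for some $\omega<2$. Every chain has at most $q=d+2^d$ sweeps, and $Q\le q\le CQ$.

*Estimates for one sweep.* Let $T$ be $T_\omega$ or $T_\omega^H$, and put $\eta=\omega(2-\omega)$. The matrices $(I+\omega L)^{\pm1}$ are polynomials in $\omega$ of degree at most two with bounded coefficients. Lemma 2.2 therefore gives

$$(4.5)\qquad c\eta\|By\|^2\le\|y\|^2-\|Ty\|^2\le C\eta\|By\|^2,$$

$$(4.6)\qquad\|(T_\omega-T_{\omega'})y\|\le C|\omega-\omega'|\,\|By\|,$$

and (4.6) also holds for backward sweeps.

The matrix $\Sigma$ is skew-hermitian. Let $v$ be a unit eigenvector for an eigenvalue of modulus $\|\Sigma\|$. Then $v$ is also an eigenvector of $U$ and of $U^H$. We have

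$$\|\Sigma\|\,\|Bv\|=\|(L-L^H)B^{-1}v\|\le C\epsilon^{-1/2},$$

so (4.4) yields

$$(4.7)\qquad\|Bv\|\le C\sqrt\epsilon/\varphi\le C2^{-K/2}.$$

For large $K$ it follows that

$$\operatorname{dist}(z,\mathbb Cv)=\operatorname{dist}(v,\mathbb Cz)\le\|Bv\|\le\tfrac12 .$$

Hence, if $y\perp z$ or $y\perp v$, then $|z^Hy|\le\frac12\|y\|$, and so $\|By\|^2\ge\frac34\|y\|^2$. By (4.5), there is an absolute $c_1\in(0,1)$ such that

$$(4.8)\qquad\|Ty\|\le(1-c_1\eta)\|y\|\qquad\text{if }y\perp z\text{ or }y\perp v .$$

Apply (4.6) to $z$ with $\omega'=0$, and to $v$ with $\omega'$ the nearer of $0$ and $2$. Since $\min\{\omega,2-\omega\}\le\eta$, we obtain

$$(4.9)\qquad\operatorname{dist}(Tz,\mathbb Cz)\le C\sqrt\epsilon,\qquad\operatorname{dist}(Tv,\mathbb Cv)\le C\eta\|Bv\| .$$

*Proof of (b).* Consider any sequence of $m$ sweeps, with values $\eta_1,\dots,\eta_m$ of $\eta$. Define

$$\tau_0=1,\qquad\tau_t=(1-c_1\eta_t)\tau_{t-1}+1 .$$

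These numbers are at least one and are the same for all blocks. Summing the recursion gives

$$(4.10)\qquad c_1\sum_{t=1}^m\eta_t\tau_{t-1}=m+\tau_0-\tau_m\le m .$$

Let $y_t$ be the error in one block after $t$ sweeps, starting from $y_0=z$. Then $\|y_t\|\le1$. Write $d_t=\operatorname{dist}(y_t,\mathbb Cz)$ and $d_t'=\operatorname{dist}(y_t,\mathbb Cv)$. By (4.8) and (4.9),

$$d_t\le(1-c_1\eta_t)d_{t-1}+C\sqrt\epsilon,\qquad d_t'\le(1-c_1\eta_t)d_{t-1}'+C\eta_t\|Bv\| .$$

Since $d_0=0$ and $d_0'\le\|Bv\|$, induction gives $d_t\le C\sqrt\epsilon\,\tau_t$ and $d_t'\le C\|Bv\|$. Now $\|By_t\|$ is at most $\sqrt\epsilon+\sqrt2\,d_t$, and it is also at most $\|Bv\|+\sqrt2\,d_t'$. Together with (4.7), this shows that

$$\|By_t\|^2\le C\epsilon\min\{\tau_t^2,\varphi^{-2}\}=\frac CQ\min\{\varphi\tau_t^2,\varphi^{-1}\}.$$

As $\varphi$ runs over powers of two, the last minimum has sum at most $4\tau_t$. By (4.5) and (4.10), the decrease of the squared error, added over all blocks, is at most

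$$\frac CQ\sum_{t=1}^m\eta_t\tau_{t-1}\le\frac{Cm}Q .$$

This holds for every sequence of sweeps. The initial squared error is $K$ and the error never increases, so halving it requires an expected decrease of at least $K/2$. Therefore $\mathbb Em\ge cQK\ge c\,q\log(qn)$. $\square$

Theorem 4.4 also holds for real symmetric matrices, of order $6K$. It suffices to treat the real and imaginary parts of each unknown as two consecutive unknowns, which does not change the sweeps. We do not know whether the logarithmic speed-up persists when the single processor may choose arbitrary orderings.

## 5. ASYNCHRONOUS ITERATIONS

Number the updates of a shared iterate in the order in which they are written. With scalar weights, the asynchronous model of [4], [5] has the form

$$(5.1)\qquad x^{(l+1)}=(1-\alpha_l)x^{(l)}+\alpha_l\,\mathcal P_l\,x^{(k_l)},\qquad0\le\alpha_l\le1,\quad0\le k_l\le l .$$

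Here $\mathcal P_l$ is the list of relaxations that some processor applied to the iterate it had read. We place no bound on the delays $l-k_l$.

**Theorem 5.1.** *The error matrix of every finite run of (5.1) is a scheme, and the relaxations in each of its chains were executed one after another in time. Consequently the lower bounds of Example 3.3 and Theorem 3.4 hold for (5.1).*

*Suppose further that every relaxation takes at least one unit of time, and that a run completed within time $N$ has an error matrix of norm at most $\frac12$. Then one processor halves the error with at most $N\lceil6h_N\rceil$ random relaxations.*

*Proof.* Let $M_l$ be the error matrix of $x^{(l)}$, and let $T^{(l)}$ be the matrix of the chain $\mathcal P_l$. Then $M_0=I$ and

$$M_{l+1}=(1-\alpha_l)M_l+\alpha_lT^{(l)}M_{k_l}.$$

By induction, $M_{l+1}$ is a scheme. Each of its chains is either a chain of $M_l$, or a chain of $M_{k_l}$ followed by $\mathcal P_l$. The list $\mathcal P_l$ began after $x^{(k_l)}$ was written and ended before $x^{(l+1)}$ was written. The same induction therefore shows that every chain of $M_{l+1}$ was executed sequentially before $x^{(l+1)}$ was written.

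Under the timing assumption the length is thus at most $N$. Example 3.3 and Theorems 3.4 and 4.2 were proved for arbitrary schemes, so they apply. $\square$
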